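# Simulating arbitrary compact state constraints inside a smooth ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what is gained, in optimal control, by assuming that the state constraint is a smooth ball, that the endpoints are interior, and that the control fields are bracket generating. We show that a problem with an arbitrary compact state constraint is simulated exactly by a problem of this kind with five more states and two more inputs. The ordinary and the Young measure trajectories of the first problem are precisely the restrictions of those of the second. An autonomous driftless system with free endpoint, for which the zero control is admissible, is simulated by an autonomous driftless system.

We then determine the ranks $m$ and dimensions $d$ in which a smooth obstacle can make a sub-Riemannian shortest path between interior points nowhere $C^1$ on an interval. If $3\le m\le d-2$, then for one fixed polynomial structure, every absolutely continuous planar graph is an arc of the unique shortest path in some smooth ball. If $m=2$ or $m\ge d-1$, such paths are always smooth on an open dense set of times. In the first range, the gap in length between $C^\alpha$ and measurable controls can be any bounded, positive, nondecreasing function of $\alpha$.

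## 1 Introduction

### 1.1 Main question

Pathological optimal control problems are easy to build when the state constraint may be any compact set, and one expects natural hypotheses to exclude most of them. This paper tests that expectation:

> Which phenomena caused by an arbitrary compact state constraint can also occur in a smooth ball, between interior points, for a bracket-generating system?

We first fix the terminology. Smoothness is always understood in the $C^\infty$ sense. A *smooth domain* is a set $\Omega=\{h>0\}\subset\mathbb R^d$, with $h$ smooth and $dh\neq0$ on $\{h=0\}$. A *smooth ball* is the image of the open unit ball under a diffeomorphism of $\mathbb R^d$.

Let $K\subset\mathbb R^n$ and $Y\subset K$ be compact, and let $y_0\in K$. Let $U$ be a nonempty closed subset of a Euclidean space, and let $F\colon[0,T]\times\mathbb R^n\times U\to\mathbb R^n$ be continuous. A *relaxed contender* consists of a Young measure $(\nu_t)$, that is, a measurable family of probability measures on $U$, and an absolutely continuous curve $y$ with

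$$
\dot y(t)=\int_U F(t,y(t),u)\,d\nu_t(u),\qquad y(t)\in K,\qquad y(0)=y_0,\qquad y(T)\in Y. \tag{1}
$$

The contender is *ordinary* if $\nu_t=\delta_{u(t)}$. Given a running cost $L$, we write $M_{\rm y}$ and $M_{\rm c}$ for the infima of $\int_0^T\!\int_U L(t,y,u)\,d\nu_t\,dt$ over relaxed and ordinary contenders, respectively.

A *frame of rank $m$* on $\mathbb R^d$ is a family $f_1,\dots,f_m$ of smooth, pointwise independent vector fields that span $\mathbb R^d$ everywhere together with their iterated brackets. An absolutely continuous curve is *horizontal* if $\dot\gamma=\sum u_if_i(\gamma)$, and its length is $\int|u|\,dt$. A *shortest path in $\overline\Omega$* is a horizontal curve in $\overline\Omega$, parametrized by arc length, that minimizes length among the horizontal curves in $\overline\Omega$ with the same endpoints.

**Relaxation gaps.** Convexity [17] and inward pointing conditions [4, 9] are the classical sources of the equality $M_{\rm c}=M_{\rm y}$. Augier, Korda and Rios-Zertuche [3] proposed an example with $M_{\rm c}>M_{\rm y}$ for a Goursat frame, in a smooth ball that spirals around a horizontal line. They contrast it with earlier gaps, which relied on contrived settings. Our question comes from that contrast. The spiral shape and the use of a winding number are their ideas.

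**Regularity of shortest paths.** Riemannian shortest paths around a smooth obstacle are $C^{1,1}$ [2, 13]. Without obstacles, sub-Riemannian shortest paths have no corners [10], and for analytic frames they are analytic on an open dense set of times [16]. Non-smooth examples were found recently [5, 6, 14]. They are $C^1$ and have isolated singularities.

The closest precedent for our results is Sussmann's observation [15] that any measurable control with values in $[-1,1]$ is time optimal for some smooth system with drift. We borrow from it the use of a smooth function with prescribed zero set. There the system is built from the control. In Theorem 2 below, the system is fixed, polynomial, driftless and controllable, and the endpoints may vary in open sets.

### 1.2 Main contributions

#### 1.2.1 Simulation of an arbitrary compact constraint

Write the points of $\mathbb R^{n+5}$ as $x=(x_1,\dots,x_5,y)$, and take the Goursat frame used in [3],

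$$
f_1=\partial_1,\qquad f_2=\partial_2+\sum_{j=3}^{n+5}\frac{x_1^{j-2}}{(j-2)!}\,\partial_j .
$$

We attach it to the given dynamics:

$$
\dot x=v_1f_1(x)+v_2f_2(x)+\big(0,F(t,y,u)\big),\qquad (v,u)\in[-1,1]^2\times U. \tag{2}
$$

This system will run on an interval larger than $[0,T]$, and we allow either of two conventions.

- **(A)** The map $F$ is arbitrary, and is extended by zero for $t\notin[0,T]$.
- **(B)** We have $F=\sum_i u_ig_i(y)$ at all times, $0\in U$ and $Y=K$.

In case (B), system (2) is autonomous and driftless.

**Theorem 1 (Exact simulation).** *Given $T,K,y_0,Y$, there are a smooth ball $\Omega\subset\mathbb R^{n+5}$, a point $\mathbf x_0\in\Omega$, a nonempty open set $V\subset\Omega$ and a compact interval $I\supset[0,T]$ with the following property.*

*Let $F$ and $U$ be as in (A) or (B), and let $X\subset V$ be nonempty. Consider system (2) on $I$, with state constraint $\overline\Omega$, initial point $\mathbf x_0$ and target $X$. Restrict its contenders to $[0,T]$, keeping only $y$ and the $u$-marginal of the Young measure. This operation maps its relaxed contenders onto the relaxed contenders of (1), and its ordinary contenders onto the ordinary contenders of (1).*

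The proof is in Section 4. Note that $\Omega$ does not depend on the dynamics or on the cost. For every $L$, the new problem with running cost $\mathbf 1_{[0,T]}(t)L(t,y,u)$ has the same $M_{\rm c}$ and $M_{\rm y}$ as the old one, and its minimizers restrict onto the old minimizers.

If $F$ and $L$ are smooth, the new data in case (A) can be made smooth in time as well. It suffices to reparametrize $[0,T]$ first, by a smooth bijection whose derivative is positive inside and flat at both ends.

#### 1.2.2 Shortest paths with no regularity

**Theorem 2 (Any graph lies on a shortest path).** *Let $3\le m\le d-2$. There are a polynomial frame of rank $m$ on $\mathbb R^d$ and a coordinate plane $\Pi$ with the following property.*

*Let $\phi\colon[-1,2]\to\mathbb R$ be absolutely continuous, and constant on $[-1,0]$ and on $[1,2]$. There is a smooth ball $\Omega$ that contains the endpoints of the graph of $\phi$ in $\Pi$, and such that this graph is the unique shortest path in $\overline\Omega$ between them. For all pairs of endpoints close to these, every shortest path in $\overline\Omega$ contains an arc whose projection to $\Pi$ is the graph of $\phi|_{[0,1]}$.*

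For instance, let $\phi'$ be the indicator of a set that has positive but not full measure in every subinterval of $[0,1]$. The shortest path is then nowhere $C^1$ on its middle part. When $d\ge m+3$, the frame is that of a Carnot group. The smallest such case is the product of the five-dimensional Goursat group with a line.

#### 1.2.3 The remaining ranks

The range in Theorem 2 cannot be enlarged.

**Theorem 3 (Rank two, or corank at most one).** *Take any frame of rank $m$ on $\mathbb R^d$ with $m=2$ or $m\ge d-1$, and any smooth domain $\Omega$. Every shortest path in $\overline\Omega$ with endpoints in $\Omega$ is smooth on an open dense set of times.*

Thus a frame of rank $m$ on $\mathbb R^d$ and a smooth domain can produce a shortest path between interior points that is nowhere $C^1$ on some interval **if and only if** $3\le m\le d-2$.

In rank two, the open dense set need not have full measure.

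**Proposition 4.** *Let $E\subset(0,1)$ be compact and nowhere dense. There are a frame of rank two on $\mathbb R^4$, a smooth ball $\Omega$, and two points of $\Omega$ whose unique shortest path in $\overline\Omega$ is a planar graph that is not $C^1$ near any point above $E$.*

#### 1.2.4 Gaps for a convex cost

Take $T=1$, $U=\mathbb R^m$ and $L=|u|$. Jensen's inequality gives $M_{\rm c}=M_{\rm y}$. This common value may nevertheless be out of reach of continuous controls.

For $\alpha\in[0,\infty]$, let $M_\alpha$ be the infimum of the length over controls of class $C^\alpha$. Here $C^\alpha$ means $C^k$ if $\alpha=k$ is an integer, and $C^{k,\theta}$ if $\alpha=k+\theta$ with $0<\theta<1$.

**Theorem 5 (Prescribed Lavrentiev gaps).** *Let $3\le m\le d-2$ and take the frame of Theorem 2. For every nondecreasing $\Lambda\colon[0,\infty]\to(0,\infty)$, there are a smooth ball $\Omega$ and endpoints in $\Omega$ such that, under the state constraint $\overline\Omega$,*

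$$
M_\alpha=M_{\rm c}+\Lambda(\alpha)<\infty\qquad\text{for all }\alpha\in[0,\infty].
$$

Foss [8] studied the analogous dependence on the Sobolev exponent in the calculus of variations, where the gap comes from the Lagrangian.

### 1.3 Ideas and organization of the paper

**The mechanism.** We single out a complex coordinate $z$ whose speed is bounded by a function $\Psi\ge0$ of the other coordinates. The domain imposes $\Psi\le\kappa|z|$. A trajectory therefore has $z\equiv0$, or else its $z$-coordinate never vanishes and turns at a bounded rate. The domain also confines $z$ to a rotating half-plane, and fast rotation excludes the second case. The smooth inequality constraint has then become the equation $\Psi=0$, in which we can encode any compact set.

The zero set is prescribed with a $C^\infty$ function, so the construction does not give analytic domains.

**Overview.** Section 2 collects standard facts and defines the domain, and Section 3 proves the crossing lemma just described. Theorem 1 is proved in Section 4. Section 5 contains the proofs of Theorem 2, Proposition 4 and Theorem 5. Section 6 proves Theorem 3 and does not use the spiral.

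## 2 General setting

### 2.1 Three standard facts

**(S1)** Every closed subset of a Euclidean space is the zero set of a smooth nonnegative function [18].

**(S2)** Given a frame, every point has a neighborhood and constants $C,k\ge1$ such that any two points $p,q$ of the neighborhood are joined by a horizontal curve of length at most $C|p-q|^{1/k}$. Consequently, in a connected open set $D$, the infimum of the lengths of the horizontal curves in $D$ joining two points is finite and continuous. These are the ball-box and Chow–Rashevskii theorems [1, 11].

**(S3)** Let $X_1,\dots,X_l$ be an orthonormal basis of a smooth distribution on a manifold, not necessarily bracket generating, and let $H_i(\lambda)=\langle\lambda,X_i\rangle$. Let $\gamma$ be an unconstrained length minimizer with unit speed and control $u$. By the maximum principle [1, 12], either $\gamma$ is smooth, or it has a nowhere vanishing Lipschitz lift $\lambda$ to the cotangent bundle with

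$$
\dot\lambda=\sum_i u_i\vec H_i(\lambda),\qquad H_1(\lambda)=\dots=H_l(\lambda)=0 .
$$

The Hamiltonian fields satisfy $\vec H_i\langle\lambda,Z\rangle=\langle\lambda,[X_i,Z]\rangle$ for every vector field $Z$.

### 2.2 Definition of the domain

Write $\mathbb R^d=\mathbb R^{d-2}\times\mathbb C$, with points $(\xi,z)$, and let $s$ be one of the coordinates of $\xi$. The domain depends on the following data:

- a smooth function $\Psi\ge0$ on $\mathbb R^{d-2}$;
- an interval $J=[s_0,s_1]$ with $s_0<s_1$, and a number $R>0$;
- a compact set $B\subset\{s\notin J\}\subset\mathbb R^d$, and a radius $r>0$ such that $|\xi|\le r$ on $B$.

Set

$$
\kappa=2\Big(1+\max_{|\xi|\le2r}\Psi\Big),\qquad b=\frac{\pi+\kappa R}{s_1-s_0}.
$$

Choose a smooth function $\chi(s)\ge0$ that vanishes on $J$ and satisfies $e^{\chi(s)-\Psi(\xi)}>(1+|z|)^2$ on $B$. Choose a smooth cutoff $\theta(\xi)\in[0,1]$, compactly supported in $\{|\xi|<2r\}$ and equal to $1$ on $\{|\xi|\le r\}$. Put $\beta=\theta+(1-\theta)(1-|\xi|^2/4r^2)$, so that $\beta\le1$, and define

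$$
\Omega=\Big\{(\xi,z):\ |z-e^{ibs}|^2<\beta(\xi)\,e^{\chi(s)-\Psi(\xi)}\Big\}. \tag{3}
$$

**Lemma 6.** *The set $\Omega$ is a smooth ball containing $B$. Its closure is defined by the non-strict inequality, lies in $\{|\xi|\le2r\}$, and contains every point $(\xi,0)$ with $\Psi(\xi)=0$ and $|\xi|\le r$.*

*Proof.* We can write $\beta e^{\chi-\Psi}=a(\xi)^2(1-|\xi|^2/4r^2)$ with $a$ smooth and positive on $\mathbb R^{d-2}$. The map

$$
(\xi,z)\mapsto\Big(\frac{\xi}{2r},\ \frac{z-e^{ibs}}{a(\xi)}\Big)
$$

is a diffeomorphism of $\mathbb R^d$ that takes $\Omega$ onto the unit ball. This also gives the description of $\overline\Omega$. The two inclusions follow from the choice of $\chi$, since $\beta=1$ for $|\xi|\le r$. ∎

## 3 A preliminary result: crossing the spiral

**Lemma 7.** *Let $(\xi,z)\colon[t_0,t_1]\to\overline\Omega\cap\{s\in J\}$ be absolutely continuous, with $s(t_0)=s_0$ and $s(t_1)=s_1$. Suppose that*

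$$
|\dot z|\le w\,\Psi(\xi)\quad\text{a.e.},\qquad\text{where } w\ge0 \text{ and } \int_{t_0}^{t_1}w\,dt\le R .
$$

*Then $z\equiv0$ and $\Psi(\xi)\equiv0$ on $[t_0,t_1]$.*

*Proof.* Along the curve we have $\chi=0$ and $\beta\le1$, so $|z-e^{ibs}|^2\le e^{-\Psi}$. Moreover $1-e^{-\Psi}\ge\Psi/(1+\Psi)\ge2\Psi/\kappa$. Expanding the square gives

$$
2\operatorname{Re}\big(ze^{-ibs}\big)\ \ge\ |z|^2+\frac{2}{\kappa}\Psi(\xi). \tag{4}
$$

In particular $\Psi\le\kappa|z|$, and hence $|\dot z|\le\kappa w|z|$. By Gronwall's inequality, applied in both time directions, $z$ vanishes everywhere or nowhere.

Suppose that it vanishes nowhere. By (4), $ze^{-ibs}$ stays in the open right half-plane. So $z$ has an absolutely continuous argument $\vartheta$ with $|\vartheta-bs|<\pi/2$. Since $|\dot\vartheta|\le|\dot z|/|z|\le\kappa w$, we obtain

$$
b(s_1-s_0)<\pi+\vartheta(t_1)-\vartheta(t_0)\le\pi+\kappa R ,
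$$

which contradicts the definition of $b$. Thus $z\equiv0$, and (4) gives $\Psi\equiv0$. ∎

**Remark 8 (The choice of axis).** In Section 4 the spiral winds around integral lines of $f_2$ in $\{x_1=0\}$, which are abnormal curves of the Goursat frame. The spiral of [3] winds around a line of $f_1$, and there the dichotomy used above fails.

Indeed, in the straightened coordinates $\tilde x$ of [3], a curve with $x_1=t$ is horizontal if $\dot{\tilde x}_j=-\tilde x_{j-1}$ for $j\ge3$. The constraint reads

$$
\sum_{j\ge2}\tilde x_j^2\le\frac2b\big(\tilde x_{d-1}\cos bt+\tilde x_d\sin bt\big).
$$

For $\tilde x_d=-t^{2d}$, the left side is $O(t^{2d+4})$ and the right side is asymptotic to $(4d/b)\,t^{2d-1}$. This curve passes from the axis into the interior. Our results therefore neither use nor confirm the estimates of [3].

## 4 Simulation and proof of Theorem 1

**The data.** Put $s=x_2$, $z=x_4+ix_5$ and $\xi=(x_1,x_2,x_3,y)$. By (S1), take a smooth function $\psi(s,y)\ge0$ whose zero set is

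$$
C=\big((-\infty,0]\times\{y_0\}\big)\cup\big([0,T]\times K\big)\cup\big([T,\infty)\times Y\big).
$$

Let $\Psi=x_1^2+x_1^4+\psi(s,y)$.

Let $D\subset\mathbb R^{n+5}$ be a bounded open box that contains $K'=\{(0,T+2,0,0,0)\}\times K$ and satisfies $\overline D\subset\{s>T+1\}$. Let $V$ be an open ball with $\overline V\subset D$. By (S2) and compactness, there is $\tau>0$ such that the system $\dot x=v_1f_1+v_2f_2$, $v\in[-1,1]^2$, steers any point of $K'$ to any point of $V$, inside $D$ and in time $\tau$. The time can be made exactly $\tau$ by waiting. Set

$$
J=[-\tau-2,\,T+1],\qquad I=[-\tau-3,\,T+2+\tau],\qquad \mathbf x_0=(0,-\tau-3,0,0,0,y_0).
$$

Define $\Omega$ by (3), with $B=\overline D\cup\{\mathbf x_0\}$, with $R$ the length of $I$, and with $r$ so large that also $|(s,y)|\le r$ on $I\times K$.

**Restrictions are contenders.** Take a relaxed contender $x$ of the new problem, and let $\bar v(t)\in[-1,1]^2$ be the mean of $v$. Then $\dot s=\bar v_2$, and

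$$
|\dot z|=|\bar v_2|\,\Big|\frac{x_1^2}{2}+i\frac{x_1^3}{6}\Big|\le x_1^2+x_1^4\le\Psi .
$$

Since $|\dot s|\le1$, the initial condition and the inclusion $X\subset\{s>T+1\}$ give

$$
t-\tau-1<s(t)\le t\qquad\text{for }t\in I. \tag{5}
$$

Thus $s(t)\in J$ for $t\in[-1,T+1]$. Let $[t_0,t_1]\supset[-1,T+1]$ be the maximal interval on which $s\in J$. At both ends of $I$ we have $s\notin J$, so $s(t_0)$ and $s(t_1)$ are endpoints of $J$. By (5), $s(t_0)=-\tau-2$ and $s(t_1)=T+1$.

Lemma 7 applies with $w=1$. It gives $x_1=0$ and $(s,y)\in C$ on $[t_0,t_1]$. The $y$-components of $f_1$ and $f_2$ vanish where $x_1=0$. On this interval, $y$ therefore solves the differential equation in (1) and stays in $K$.

For $t\in[-1,0)$ we have $s(t)<0$, so $y(t)=y_0$. Hence $y(0)=y_0$. In case (A), $y$ is constant on $[T,t_1]$, and $y(t_1)\in Y$ because $s(t_1)>T$. In case (B), $Y=K$. In both cases $y(T)\in Y$. The restriction is thus a contender of (1), and it is ordinary if $x$ is.

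**Every contender is a restriction.** Let $(y,\nu)$ satisfy (1). Outside $[0,T]$, use a constant control $u$, taken to be $0$ in case (B). Extend $y$ by its end values, and use $v=(0,1)$ until time $T+2$. This gives the trajectory

$$
x(t)=(0,t,0,0,0,y(t)),
$$

which starts at $\mathbf x_0$. Since $(t,y(t))\in C$, it lies in $\overline\Omega$ by Lemma 6. At time $T+2$ it is in $K'$, and during the remaining time $\tau$ we steer it inside $D\subset\Omega$ to a point of $X$. The resulting contender restricts to $(y,\nu)$, and it is ordinary if $(y,\nu)$ is. ∎

## 5 Planar sets and proofs of Theorem 2, Proposition 4 and Theorem 5

### 5.1 Forcing a path through a planar set

Consider a frame on $\mathbb R^{d-2}\times\mathbb C$, two coordinates $s,y$ of $\xi$, and a smooth function $Q(\xi)\ge0$. Let $\Pi$ be the plane on which all coordinates other than $s$ and $y$ vanish. We assume:

- **(H1)** Along horizontal curves, $\dot s$ and $\dot y$ are two of the components of the control $u$, and $|\dot z|\le Q(\xi)|u|$.
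- **(H2)** Every absolutely continuous curve in $\Pi\cap\{Q=0\}$ is horizontal, and the other components of its control vanish.

Let $C\subset\Pi\cap\{0\le s\le1\}$ be a compact set that meets $\{s=0\}$ and $\{s=1\}$ in single points $(0,c_0)$ and $(1,c_1)$. Let $\widehat C$ be its union with the segments $[-1,0]\times\{c_0\}$ and $[1,2]\times\{c_1\}$. Write $\mathbf x_0=(-1,c_0)$ and $\mathbf x_1=(2,c_1)$ for the outer ends of these segments.

**Lemma 9.** *Suppose that $Q=0$ on $\widehat C$, and let $R>0$. There is a smooth ball $\Omega$ with $\mathbf x_0,\mathbf x_1\in\Omega$ and $\widehat C\subset\overline\Omega$ that has the following property. Every horizontal curve in $\overline\Omega$ of length at most $R$ from $\{s<0\}$ to $\{s>1\}$ has a subarc along which $(s,y)$ runs inside $C$ from $s=0$ to $s=1$, with $0<s<1$ in between.*

*Proof.* Let $\psi(s,y)\ge0$ be smooth with zero set $\widehat C$. Use (3) with $\Psi=Q+\psi$, $J=[0,1]$, $B=\{\mathbf x_0,\mathbf x_1\}$ and $r$ large. Lemma 6 gives the inclusions. Given a curve, let $t_1$ be the first time at which $s=1$, and let $t_0$ be the last earlier time at which $s=0$. Apply Lemma 7 with $w=|u|$. ∎

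**Corollary 10.** *Assume (H1) and (H2). Let $\phi$ be as in Theorem 2, and suppose that $Q$ vanishes on its graph. Then the conclusions of Theorem 2 hold for $\phi$.*

*Proof.* Let $C$ be the graph of $\phi|_{[0,1]}$, and let $\ell$ be its Euclidean length. Apply Lemma 9 with $R=\ell+3$. By (H2), the whole graph is a horizontal curve in $\overline\Omega$ of length $\ell+2$.

Take a competitor of length at most $R$. Its projection to $\Pi$ has length at least $1$ before the subarc given by Lemma 9, at least $\ell$ along it, and at least $1$ after it. By (H1), the competitor has length at least $\ell+2$. Equality forces the projection to traverse the graph monotonically and the other controls to vanish. After parametrization by arc length, the competitor then has the same control as the graph, so the two coincide.

By (S2), endpoints close to $\mathbf x_0$ and $\mathbf x_1$ are joined in $\overline\Omega$ by a curve of length at most $R$. Lemma 9 thus applies to all shortest paths between them. ∎

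### 5.2 Proof of Theorem 2

For $1\le j\le d-m$, let $k_j=j+1$ if $d=m+2$, and let $k_j=j$ otherwise. Define

$$
f_i=\partial_i\quad(1\le i\le m,\ i\ne2),\qquad f_2=\partial_2+\sum_{j=1}^{d-m}\frac{x_1^{k_j}}{k_j!}\,\partial_{m+j}. \tag{6}
$$

The field $\operatorname{ad}_{f_1}^{k_j}f_2$ equals $\partial_{m+j}$ plus a combination of later coordinate fields, so (6) is a frame. For $d\ge m+3$, it is the product of a Goursat frame with Euclidean $\mathbb R^{m-2}$.

Let $s=x_2$ and $y=x_3$. Let the real and imaginary parts of $z$ be the coordinates $x_{m+j}$ with $k_j=2$ and $k_j=3$. Then (H1) and (H2) hold with $Q=x_1^2+x_1^4$, which vanishes on all of $\Pi$. Corollary 10 applies to every $\phi$. ∎

### 5.3 Proof of Proposition 4

Since $E$ is nowhere dense, we can choose distinct points $s_j\in(0,1)\setminus E$ whose set of accumulation points is $E$. Take smooth functions $\theta_j$ with pairwise disjoint compact supports in $(0,1)\setminus E$ and with $\theta_j(s_j)=1$. Put

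$$
\phi(s)=\sum_j c_j\,(s-s_j)^{1/3}\,\theta_j(s).
$$

If the numbers $c_j>0$ decrease fast enough, then $\phi$ is absolutely continuous, $|\phi|\le\operatorname{dist}(\cdot,E)^2$, and $\phi^3=\sum c_j^3(s-s_j)\theta_j^3$ is smooth. The graph is tangent to $\partial_s$ above $E$ and to $\partial_y$ above each $s_j$. Its arc length parametrization is therefore not $C^1$ near any point above $E$.

On $\mathbb R^4$, with coordinates $(s,y,z_1,z_2)$, set

$$
P=y^3-\phi(s)^3,\qquad f_1=\partial_y,\qquad f_2=\partial_s+P^2\partial_{z_1}+P^3\partial_{z_2}.
$$

We have $\operatorname{ad}_{f_1}^9f_2=9!\,\partial_{z_2}$, and $\operatorname{ad}_{f_1}^6f_2=6!\,\partial_{z_1}$ modulo $\partial_{z_2}$. So this is a frame. It satisfies (H1) and (H2) with $Q=P^2+P^4$, which vanishes on the graph. Corollary 10 finishes the proof. ∎

### 5.4 Proof of Theorem 5

**A family of graphs.** For a function $\phi$ on $[0,1]$, write $\mathcal L(\phi)$ for the length of its graph. This functional is $1$-Lipschitz with respect to $\|\phi'\|_{L^1}$.

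Fix a Lipschitz function $\phi_*$ supported in $[\frac13,\frac23]$ that is not $C^1$ on any subinterval of $[\frac13,\frac23]$, and put $\ell_*=\mathcal L(\phi_*)$. Let $(\alpha_j)_{j\ge1}$ be a dense sequence in $[0,\infty]$ that contains $\infty$ and every discontinuity point of $\Lambda$. Then

$$
\inf\{\Lambda(\alpha_j):\alpha_j\ge\alpha\}=\Lambda(\alpha)\qquad\text{for all }\alpha\in[0,\infty]. \tag{7}
$$

Choose $W_j\in C^{1+\alpha_j}$, supported in $[\frac14,\frac34]$, that is not $C^{1+\alpha}$ on any subinterval of $[\frac13,\frac23]$ for any $\alpha>\alpha_j$. For $\alpha_j=\infty$, take $W_j=0$. For finite $\alpha_j$, such a function exists by Baire's theorem. Indeed, for each rational subinterval and each rational $\alpha>\alpha_j$, the functions to be avoided form a proper subspace that is a continuous linear image of a Banach space, and such a subspace is meager.

Let $\rho(s)=s(1-s)$ and $\delta_j=4^{-j}\Lambda(0)$. We construct functions

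$$
\phi_j=\widetilde\phi_j+\delta_j\rho+\varepsilon_jW_j+\sigma_j,
$$

with $\varepsilon_j>0$ and with $\widetilde\phi_j,\sigma_j$ smooth and supported in $[\frac14,\frac34]$, such that

$$
\tfrac12\delta_j\rho\le\phi_j-\phi_*\le\tfrac32\delta_j\rho,\qquad \mathcal L(\phi_j)=\ell_*+\Lambda(\alpha_j). \tag{8}
$$

First take for $\widetilde\phi_j$ a fine mollification of $\phi_*$, take $\varepsilon_j$ small, and let $\sigma_j=0$. The inequalities in (8) then hold, strictly on $[\frac14,\frac34]$, and the length is less than $\ell_*+\Lambda(0)$. Next take a smooth function $\sigma$ supported in $[\frac14,\frac34]$, with very small supremum norm and very large total variation. By the intermediate value theorem, $\sigma_j=c\,\sigma$ gives the required length for some $c\in[0,1]$.

Let $C$ be the union of the graphs of $\phi_*$ and of all the $\phi_j$. It is compact because $\phi_j\to\phi_*$ uniformly. Apply Lemma 9 to the frame (6), with $R=2+\ell_*+\Lambda(\infty)$.

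**Upper bounds.** The route along $\phi_*$ gives $M_{\rm c}\le2+\ell_*$. The route along $\phi_j$ has length $2+\ell_*+\Lambda(\alpha_j)$. It can be followed with a $C^{\alpha_j}$ control: let $s(t)$ be smooth and nondecreasing, and let it pause at the junctions $s=0$ and $s=1$. By (7), $M_\alpha\le2+\ell_*+\Lambda(\alpha)$.

**Lower bounds.** It suffices to consider competitors of length at most $R$. In the interior of the subarc given by Lemma 9, the quantity $(y-\phi_*(s))/\rho(s)$ is continuous. By (8), it takes values in

$$
\{0\}\cup\bigcup_j\big[\tfrac12\delta_j,\tfrac32\delta_j\big].
$$

The connected components of this set are $\{0\}$ and the individual intervals. The subarc therefore follows a single graph $\phi\in\{\phi_*,\phi_1,\phi_2,\dots\}$, and the competitor has length at least $2+\mathcal L(\phi)$. In particular, $M_{\rm c}=2+\ell_*$.

Now suppose that the control is $C^\alpha$, so that $s$ and $y$ are $C^{1+\alpha}$. At some time in the subarc we have $s\in(\frac13,\frac23)$ and $\dot s\ne0$. Near that value of $s$, the function $\phi=y\circ s^{-1}$ is $C^{1+\alpha}$. This excludes $\phi_*$, and it excludes every $\phi_j$ with $\alpha_j<\alpha$. The length is thus at least $2+\ell_*+\Lambda(\alpha)$. ∎

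## 6 Regularity in the remaining ranks and proof of Theorem 3

Let $\gamma\colon[0,T]\to\overline\Omega=\{h\ge0\}$ be a shortest path with endpoints in $\Omega$ and control $u$. It is injective, because a loop could be removed. We must show that every nonempty open interval of times contains an open subinterval on which $\gamma$ is smooth.

Every such interval has an open subinterval $I$ with $\gamma(I)\subset\Omega$ or $\gamma(I)\subset\partial\Omega$. If $m=d$, then $\gamma|_I$ is a Riemannian geodesic of $\Omega$ or of $\partial\Omega$, so it is smooth. The cases $m=2$ and $m=d-1$ remain.

### 6.1 Rank two

The following is a variant of the usual argument for abnormal extremals in rank two; compare [12].

**Lemma 11.** *Let $X_1,X_2$ be smooth vector fields on a manifold. Let $c$ be an injective solution of $\dot c=u_1X_1+u_2X_2$ on an open interval, with $|u|=1$. Suppose that a smooth function $g$ vanishes along $c$, while some derivative $X_{i_1}\cdots X_{i_k}g$ does not vanish identically along $c$. Then $c$ is smooth on an open subinterval.*

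*Proof.* Take $k$ minimal and put $G=X_{i_2}\cdots X_{i_k}g$. Then $G$ vanishes along $c$, and $(X_1G,X_2G)\ne0$ near some point $c(t_*)$. Differentiating $G\circ c$ gives $u_1X_1G+u_2X_2G=0$ almost everywhere. Near $t_*$ we therefore have $\dot c=\pm Z(c)$, where

$$
Z=\frac{(X_2G)X_1-(X_1G)X_2}{|(X_1G,X_2G)|}
$$

is smooth. It follows that $c(t)=e^{\vartheta(t)Z}(c(t_*))$, with $\vartheta$ Lipschitz and $\dot\vartheta=\pm1$. Injectivity makes $\vartheta$ monotone, hence affine. ∎

Let $m=2$. If $\gamma(I)\subset\partial\Omega$, apply the lemma with $c=\gamma$ and $g=h$. Its hypothesis holds because $dh\ne0$ and the brackets span $\mathbb R^d$.

If $\gamma(I)\subset\Omega$, apply (S3) in the manifold $\Omega$ to a compact subarc. Either this subarc is smooth, or it has a lift $\lambda$ as in (S3). The lift is injective. Since $\lambda\neq0$ and the brackets span, some iterated derivative of $H_1$ or $H_2$ along $\vec H_1,\vec H_2$ is nonzero at a point of $\lambda$. Lemma 11 shows that $\lambda$, and hence $\gamma$, is smooth on a subinterval. This proves Theorem 3 for $m=2$.

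### 6.2 Corank one: entering the domain

From now on $m=d-1$. Let $\omega=\det(f_1,\dots,f_m,\cdot)$, a nowhere vanishing one-form whose kernel is the distribution. Fix a Riemannian metric for which $f_1,\dots,f_m$ are orthonormal, and write $\ell$ for its length functional.

Call a point $p\in\overline\Omega$ *bad* if $p\in\partial\Omega$ and $dh_p$ annihilates all the $f_i$ and all the $[f_i,f_j]$. Call it *good* otherwise. The bad points form a closed set.

The next lemma enters $\Omega$ with a rotating control. This idea is due to Colombo, Khalil and Rampazzo [7]; we implement it with a logarithmic spiral.

**Lemma 12.** *Let $p$ be good. There is $\vartheta>0$, depending only on $p$, with the following property. Let $\mathbf v\in\mathbb R^d$, with $dh_p(\mathbf v)>0$ if $p\in\partial\Omega$, and let $q_\rho=p+\rho\mathbf v+o(\rho)$ as $\rho\searrow0$. Then, for small $\rho$, the points $p$ and $q_\rho$ are joined in $\overline\Omega$ by a horizontal curve of length $O(\rho^\vartheta)$.*

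*Proof.* For $p\in\Omega$ this is (S2). Let $p\in\partial\Omega$. We first find a horizontal curve $c$ with bounded control such that $c(0)=p$ and

$$
h(c(t))\ge t^2\qquad\text{for small }t\ge0. \tag{9}
$$

If some $f_ih(p)\ne0$, follow $\pm f_i$. Otherwise, after relabeling, $[f_1,f_2]h(p)\neq0$. Let $\zeta(t)=te^{i\mu\log t}$ with $\mu\in\mathbb R$, and use the control whose first two components are $(\dot\zeta_1,\dot\zeta_2)$ and whose other components vanish. Then

$$
f_jh(c(t))=\sum_{i=1}^2f_if_jh(p)\,\zeta_i(t)+O(t^2),\qquad \zeta_1\dot\zeta_2-\zeta_2\dot\zeta_1=\mu t .
$$

Integration gives

$$
h(c(t))=\frac12\sum_{i,j=1}^2f_if_jh(p)\,\zeta_i\zeta_j+\frac{\mu t^2}{4}\,[f_1,f_2]h(p)+O(t^3).
$$

The first term is bounded by $Ct^2$, with $C$ independent of $\mu$. A suitable fixed $\mu$ thus gives (9).

Let $k$ be the exponent in (S2) at $p$, and put $t_\rho=\rho^{1/(3k)}$. Let $c_\rho$ be the trajectory from $q_\rho$ with the same control as $c$. Since $t_\rho\to0$, we have $c_\rho=c+\rho\mathbf v+o(\rho)$ uniformly on $[0,t_\rho]$. Hence $h(c_\rho)\ge h(c)\ge0$ on this interval.

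The points $c(t_\rho)$ and $c_\rho(t_\rho)$ are joined by a horizontal curve of length $O(\rho^{1/k})$. That curve stays in $\Omega$ for small $\rho$, because $h(c(t_\rho))\ge\rho^{2/(3k)}$. Concatenating the three curves proves the lemma with $\vartheta=1/(3k)$. ∎

### 6.3 Corank one: repairing almost horizontal variations

The next lemma is the only place where we use that the endpoints are interior.

**Lemma 13.** *Every $t_*\in(0,T)$ lies in the interior of an interval $[t_0,t_1]\subset[0,T]$ with the following property. Let $\gamma_\varepsilon\colon[t_0,t_1]\to\overline\Omega$ be Lipschitz curves that agree with $\gamma$ at $t_0$ and $t_1$. Suppose that, as $\varepsilon\searrow0$, they converge to $\gamma$ in $W^{1,\infty}$ and satisfy $\|\omega(\dot\gamma_\varepsilon)\|_\infty=O(\varepsilon^N)$ for every $N$. Then*

$$
\ell(\gamma_\varepsilon)\ge t_1-t_0-O(\varepsilon^2).
$$

*Proof.* We first find $t_0<t_*<t_1$ such that $\gamma(t_0)$ and $\gamma(t_1)$ are good, together with a solution $\mathbf v$ of the linearized equation $\dot{\mathbf v}=\sum u_iDf_i(\gamma)\mathbf v$ such that

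$$
dh(\mathbf v(t))>0\qquad\text{whenever } t\in[t_0,t_1] \text{ and } \gamma(t)\in\partial\Omega. \tag{10}
$$

Choose the initial value $\mathbf v(t_*)$ so that $dh(\mathbf v(t_*))>0$ if $\gamma(t_*)\in\partial\Omega$. If $\gamma(t_*)$ is good, any short enough interval will do.

Otherwise, let $[t_-,t_+]\subset(0,T)$ be the connected component of $t_*$ in the set of bad times. At a bad point, $dh$ is a nonzero multiple of $\omega$. At such a point we also have $(L_{f_i}\omega)(f_j)=-\omega([f_i,f_j])=0$ for all $j$, so the Lie derivative $L_{f_i}\omega$ is a multiple of $\omega$. The identity

$$
\frac{d}{dt}\,\omega(\mathbf v)=\sum_i u_i\,(L_{f_i}\omega)(\mathbf v)
$$

is therefore, on $[t_-,t_+]$, a homogeneous linear equation for $\omega(\mathbf v)$ with bounded coefficient. Hence $dh(\mathbf v)$ does not vanish on $[t_-,t_+]$, and by continuity it is positive on a neighborhood of this interval. By maximality of the component, that neighborhood contains good times $t_0<t_-$ and $t_1>t_+$. This proves (10).

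Let $\sum u^\varepsilon_if_i$ be the orthogonal projection of $\dot\gamma_\varepsilon$ onto the distribution. Then $u^\varepsilon\to u$ in $L^\infty$, and $\int|u^\varepsilon|\le\ell(\gamma_\varepsilon)$. By Gronwall's inequality, the trajectory of $u^\varepsilon$ from $\gamma(t_0)$ differs from $\gamma_\varepsilon$ by $O(\varepsilon^N)$ for every $N$.

Let $\vartheta$ be an exponent for which Lemma 12 holds at both $\gamma(t_0)$ and $\gamma(t_1)$, and set $\rho=\varepsilon^{2/\vartheta}$. The trajectory $\widehat\gamma_\varepsilon$ of $u^\varepsilon$ from $\gamma(t_0)+\rho\mathbf v(t_0)$ satisfies, uniformly in $t$,

$$
\widehat\gamma_\varepsilon=\gamma_\varepsilon+\rho\mathbf v+o(\rho),\qquad h(\widehat\gamma_\varepsilon)=h(\gamma_\varepsilon)+\rho\,dh_\gamma(\mathbf v)+o(\rho).
$$

Near the contact times, $h(\widehat\gamma_\varepsilon)>0$ by (10), since $h(\gamma_\varepsilon)\ge0$. Away from them, $h(\gamma)$ has a positive lower bound. So $\widehat\gamma_\varepsilon$ lies in $\Omega$ for small $\varepsilon$.

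Lemma 12 joins its endpoints to $\gamma(t_0)$ and $\gamma(t_1)$ inside $\overline\Omega$, with added length $O(\rho^\vartheta)=O(\varepsilon^2)$. The minimality of $\gamma$ gives the conclusion. ∎

### 6.4 Corank one: conclusion

Fix a nonempty open interval contained in one of the intervals of Lemma 13.

**Step 1: a submanifold of least dimension.** This step replaces the stratifications available in the analytic case [16].

Consider the pairs $(I,S)$ in which $I$ is a nonempty open subinterval and $S\subset\overline\Omega$ is a smooth embedded submanifold containing $\gamma(I)$. Such pairs exist, with $S=\Omega$ or $S=\partial\Omega$. Choose one with $\dim S$ minimal. We may shrink $I$, and replace $S$ by an open subset containing $\gamma(I)$, without losing minimality. We claim:

$$
\text{A smooth function on $S$ that vanishes on $\gamma(I)$ vanishes there to infinite order.} \tag{11}
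$$

Indeed, suppose that its differential were nonzero at a point of $\gamma(I)$. Near that point, its zero set would be a submanifold of smaller dimension containing a subarc. So its first derivatives vanish on $\gamma(I)$, and (11) follows by induction.

**Step 2: directions of variation.** Let $\omega_S$ be the restriction of $\omega$ to $S$. We show that, after shrinking, either $\gamma|_I$ is smooth or there is a smooth subbundle $\mathcal K\subset TS$ with two properties. First, $\dot\gamma\in\mathcal K$ almost everywhere. Second, for every section $Z$ of $\mathcal K$,

$$
L_Z\omega_S=a\,\omega_S+\sigma,\qquad\text{where $\sigma$ and $\omega_S(Z)$ vanish to infinite order on }\gamma(I). \tag{12}
$$

Here $a$ is a smooth function and $\sigma$ is a smooth one-form on $S$.

If $\omega_S$ vanishes at every point of $\gamma(I)$, it does so to infinite order by (11). We then take $\mathcal K=TS$ and $a=0$.

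Otherwise, shrink so that $\omega_S$ vanishes nowhere, and let $\mathcal H=\ker\omega_S$. Since $S\subset\overline\Omega$, compact subarcs of $\gamma|_I$ minimize length among the curves in $S$ tangent to $\mathcal H$. Apply (S3), shrinking again. If $\gamma|_I$ is not smooth, its lift is a nonzero multiple of $\omega_S$. Differentiating the equations $H_j(\lambda)=0$ shows that $d\omega_S(\dot\gamma,\cdot)$ vanishes on $\mathcal H$. In other words, $\dot\gamma\in\ker A$ almost everywhere, where $A$ is the skew endomorphism of $\mathcal H$ that represents $d\omega_S|_{\mathcal H}$.

Shrink around a time at which the rank of $A$ along $\gamma|_I$ is maximal, so that this rank is constant along the arc. Let $\mathcal K\subset\mathcal H$ be the spectral subbundle of $A^*A$ for the eigenvalues close to zero. It is smooth near that point of $S$, and it equals $\ker A$ along the arc.

For a section $Z$ of $\mathcal K$, we have $\omega_S(Z)=0$ and $L_Z\omega_S=d\omega_S(Z,\cdot)$. Choose a field $Z_0$ on $S$ with $\omega_S(Z_0)=1$, and put $a=d\omega_S(Z,Z_0)$. Along the arc, the form $\sigma=L_Z\omega_S-a\,\omega_S$ annihilates both $\mathcal H$ and $Z_0$. So it vanishes there, and (11) gives (12).

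**Step 3: the first variation.** Take a section $Z$ of $\mathcal K$ and a function $\varphi\in C_c^\infty(I)$. Put

$$
\gamma_\varepsilon(t)=e^{\varepsilon\varphi(t)Z}(\gamma(t))\in S\subset\overline\Omega\qquad\text{for }t\in I,
$$

and let $\gamma_\varepsilon=\gamma$ elsewhere. With $q_t(r)=\big((e^{rZ})^*\omega_S\big)(\dot\gamma(t))$, we have

$$
\omega(\dot\gamma_\varepsilon)=\varepsilon\dot\varphi\;\omega_S(Z)(\gamma_\varepsilon)+q_t(\varepsilon\varphi).
$$

Now $q_t(0)=0$. By (12), $|q_t'(r)|\le C|q_t(r)|+C_N|r|^N$ for every $N$, uniformly for almost every $t\in\operatorname{supp}\varphi$. Gronwall's inequality and (12) then give $\|\omega(\dot\gamma_\varepsilon)\|_\infty=O(\varepsilon^N)$ for every $N$.

Lemma 13, applied to $\varphi$ and to $-\varphi$, shows that the first variation of length vanishes:

$$
\int_I\Big(\dot\varphi\,\langle Z,\dot\gamma\rangle+\varphi\,\langle\nabla_{\dot\gamma}Z,\dot\gamma\rangle\Big)\,dt=0 .
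$$

Here $\nabla$ is the Levi-Civita connection of $S$. Let $Z_1,\dots,Z_l$ be a local orthonormal basis of $\mathcal K$, and put $w_i=\langle Z_i,\dot\gamma\rangle$. We obtain, in the sense of distributions,

$$
\dot\gamma=\sum_iw_iZ_i(\gamma),\qquad \dot w_i=\sum_{j,k}w_jw_k\,\langle\nabla_{Z_j}Z_i,Z_k\rangle(\gamma).
$$

Thus $(\gamma,w)$ is a bounded solution of a smooth ordinary differential equation, and $\gamma$ is smooth on a subinterval. This completes the proof of Theorem 3. ∎

**Remark 14 (The role of the endpoints).** In corank one, Theorem 3 fails if the endpoints may lie on the boundary. On $\mathbb R^4$, take the frame $\partial_x,\ \partial_y,\ \partial_s+x^2\partial_w$. Let $h=w-x^2-\psi(s,y)$, where $\psi\ge0$ is smooth and vanishes exactly on a given absolutely continuous graph.

Horizontal curves in $\{h\ge0\}$ satisfy $|\dot w|\le w|u|$. One that starts with $w=0$ therefore keeps $w=x=0$ and stays on the graph. So the graph is a shortest path between its endpoints, which lie on $\partial\Omega$. The purpose of the spiral is to force such a passage on curves that start in the interior, and it needs two non-horizontal coordinates to do so.
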